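# CERTIFYING DISAGREEMENT FROM NOISY APPROVAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search for a lottery that $n$ agents all accept should either produce one or establish that none exists. We determine the cost of the second outcome when there are $m$ alternatives, utilities are arbitrary reals in $[0,1]$, and an approval query at margin $g$ is answered correctly with probability at least $1/2+\lambda|g|^\beta$. Suppose $n,m\ge2$ and the best lottery misses some threshold by about $\rho\le1/8$. Up to polylogarithmic factors, the worst-case cost of a reliable negative answer is
$$m(n+m)\cdot\min\{n,m,1/\rho\}^{\max\{1-2\beta,0\}}\cdot\lambda^{-2}\rho^{-2\beta}.$$
The lower bound holds even when $\lambda,\beta,\rho$ are known and replies are independent. The matching randomized algorithm knows none of these parameters. The previous upper bound had $nm^2$ in place of the first two factors. In contrast, when some lottery exceeds every threshold by $\rho$, a unanimously acceptable lottery can be found with $\widetilde O(nm\lambda^{-2}\rho^{-2\beta})$ queries. For two agents, finding agreement is therefore linear in $m$, while certifying disagreement is quadratic.

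## 1 INTRODUCTION

Suppose the alternatives consist of several reforms and several variants of the status quo. One group insists that a reform be chosen with probability at least $1/2$. A second group dislikes every reform and is exactly at its threshold on every variant. No lottery satisfies both. The second group clearly rejects lotteries with appreciable weight on reforms, and it answers almost at random on the others.

A decision maker who sees these answers cannot yet declare agreement impossible. A clear rejection shows that a margin is negative, but not that it is large. The second group might be nearly indifferent to everything, and might like one variant just enough to tolerate one reform. There are quadratically many such pairs to rule out.

Anonymous (2026) introduced this near-threshold noise model, extending the noiseless problem of Choo et al. (2026). That paper decides whether consensus exists using $\widetilde O(nm^2\lambda^{-2}|\nu|^{-2\beta})$ queries, where $\nu\ne0$ is the unknown largest common margin. It proves a quadratic lower bound in $m$ for learning acceptance sets. Its lower bounds for consensus grow only as $n+m$, and it asks whether consensus itself has a quadratic cost.

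We show that the answer depends on what a negative output must mean. Excluding a common margin $\rho$ has a cost at most linear in $m$. Excluding every common lottery has a quadratic cost, which we determine jointly in $n,m,\lambda$, and the margin.

### 1.1 Contributions

Throughout, $n,m\ge2$ and there is no finite-precision assumption. Write
$$\kappa:=\min\{n,m,1/\rho\},\qquad \Gamma(\rho):=m(n+m)\,\kappa^{\max\{1-2\beta,0\}}\,\lambda^{-2}\rho^{-2\beta}.$$
Table 1 compares the bounds.

**A lower bound for disagreement.** Let $\rho\le1/8$. A procedure that errs with probability at most $1/4$ on every instance needs $\Omega_\beta(\Gamma(\rho)/\log^2(nm))$ expected queries on some instance with $-2\rho\le\nu\le-\rho$ (Section 3). For $\beta<1/2$ and $n=m\le1/\rho$, the dimension factor is $m^{3-2\beta}$, which exceeds the number of unknown utilities.

**A matching algorithm.** A randomized procedure, given only $n$, $m$, and an error allowance, uses $\widetilde O_\beta(\Gamma(|\nu|))$ expected queries whenever $\nu<0$ (Sections 4 and 5). Replies may depend on the entire past, but not on coins the procedure has yet to toss.

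**The cost of giving up a margin promise.** When $\nu>0$, the same procedure uses $\widetilde O_\beta(nm\lambda^{-2}\nu^{-2\beta})$ expected queries. With known noise parameters, $\widetilde O_\beta(nm\lambda^{-2}\rho^{-2\beta})$ queries decide any instance promised to have $|\nu|\ge\rho$. Requiring correctness without that promise thus costs a factor of order $m$, up to logarithms, already for two agents.

Table 1: Query bounds divided by $\lambda^{-2}\rho^{-2\beta}$, without logarithmic factors. In the first two rows $|\nu|$ is of order $\rho$. The last row assumes known $\lambda,\beta$.

| Task | Anonymous (2026), upper bound | This paper |
|---|---|---|
| Exact decision, $\nu<0$ | $nm^2$ | $m(n+m)\kappa^{\max\{1-2\beta,0\}}$, tight for $\rho\le1/8$ |
| Exact decision, $\nu>0$ | $nm^2$ | at most $nm$ |
| $\rho$-robust consensus | $nm^2$ | at most $nm$ |

### 1.2 Related Work

**Learning acceptable lotteries.** We take the model and the sign test from Anonymous (2026), whose Theorem H.1 is the result we sharpen. Its Theorem 4.4 hides a discrepancy on one of quadratically many edges, and our two-agent lower bound mirrors that idea. With many agents, the hidden regions must also share a lottery without revealing one another, which needs a new construction. Our Lemma 4.1 is a noisy version of the reconstruction from two reference alternatives of Choo et al. (2026). Teh & Goldberg (2026a;b) minimize violations in the same query model and treat only noise that is bounded away from random guessing.

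**Sequential feasibility testing.** For the sign of one mean, an unknown gap costs only an iterated logarithm (Farrell, 1964). Kaufmann et al. (2018) exhibit an asymmetry between the two answers in threshold testing for bandits. Gangrade et al. (2024) test linear feasibility with an unknown margin. Numerical feedback in these works reveals the size of a violation, whereas ours need not. Our truncation argument is in the spirit of Simchowitz et al. (2017).

**Randomized linear programming.** Our refutation algorithm couples random updates of row and column weights, following Grigoriadis & Khachiyan (1995) and Koufogiannakis & Young (2014). Its column weights are approximate counters (Morris, 1978). Its random choice of test accuracy resembles randomized multilevel estimation (Rhee & Glynn, 2015).

## 2 MODEL AND PRELIMINARIES

A *lottery* is a point $\mathbf x$ of the probability simplex $\Delta\subset\mathbb R^m$, whose vertices are $\mathbf e_1,\dots,\mathbf e_m$. For $J\subseteq[m]$, let $\mathbf x(J)=\sum_{j\in J}x_j$. Agent $i\in[n]$ has unknown utilities $u_i\in[0,1]^m$ and threshold $\tau_i\in(0,1]$. Its *margin* is $g_i(\mathbf x)=\sum_jg_{ij}x_j$, where $g_{ij}=u_{ij}-\tau_i$. It accepts $\mathbf x$ when $g_i(\mathbf x)\ge0$. A unanimously acceptable lottery exists exactly when
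$$\nu:=\max_{\mathbf x\in\Delta}\min_{i\in[n]}g_i(\mathbf x)\ge0.$$

A procedure stops by returning a lottery or NULL. It may also run forever.

**Definition 2.1** (Soundness)**.** A procedure is *$\delta$-sound* if, on every instance and admissible oracle, it makes an error with probability at most $\delta$. An error is returning a lottery that some agent rejects, or returning NULL when $\nu\ge0$.

In *$\rho$-robust consensus*, the algorithm must stop and a returned lottery must be unanimously acceptable, but NULL is permitted whenever $\nu<\rho$.

The notation $\widetilde O_\beta$ hides a polynomial in the logarithms of $n$, $m$, $1/\lambda$, and the inverse margin and error allowance. Its coefficients and degree may depend on $\beta$.

### 2.1 Noisy Queries

A query $(i,\mathbf x)$ returns one bit. Fix $\lambda\in(0,1/4]$ and $\beta>0$. An oracle is *admissible* if, conditionally on the past, the mean of this bit is

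- at least $1/2+\lambda g_i(\mathbf x)^\beta$ when $g_i(\mathbf x)\ge0$;
- at most $1/2-\lambda|g_i(\mathbf x)|^\beta$ when $g_i(\mathbf x)<0$.

The oracle cannot see the algorithm's future coin tosses.

### 2.2 Sign Tests

A *sign test* averages $M$ replies to one query. It gives the label $+$ or $-$ if the average is above or below $1/2$ by more than $\sqrt{\ln(2/\zeta)/(2M)}$. Otherwise it is undecided. Put
$$\gamma_M:=\left(\frac{2\ln(2/\zeta)}{\lambda^2M}\right)^{1/(2\beta)}.$$
By the Azuma–Hoeffding inequality (Anonymous, 2026, Appendix H.1), with conditional probability at least $1-\zeta$ the label is *valid* for the queried margin $g$:
$$+\Rightarrow g\ge0,\qquad -\Rightarrow g<0,\qquad \text{not }+\Rightarrow g\le\gamma_M,\qquad \text{not }-\Rightarrow g\ge-\gamma_M.\tag{1}$$
Running the test requires neither $\lambda$ nor $\beta$.

## 3 A LOWER BOUND FOR CERTIFYING DISAGREEMENT

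The lower bound concerns only the output NULL. The procedure need not find a lottery or stop on feasible instances.

**Theorem 3.1.** *Let $n,m\ge2$ and $\rho\in(0,1/8]$. Suppose a procedure, which may know $\lambda,\beta,\rho$, satisfies the following under every admissible oracle:*

*(i) if $\nu>0$, it returns* NULL *with probability at most $1/4$;*

*(ii) if $-2\rho\le\nu\le-\rho$, it returns* NULL *within $B$ queries with probability at least $1/2$.*

*Then $B=\Omega_\beta(\Gamma(\rho)/\log^2(nm))$. This holds even when replies are independent, with means that depend only on the current query.*

The same bound applies to the worst-case expected cost of a $1/4$-sound procedure on instances with $-2\rho\le\nu\le-\rho$. Indeed, Markov's inequality gives (ii) with $B$ equal to four times that cost.

The construction has $r$ reforms and $h$ agents who appear to oppose them. Each reform has just one strong opponent. The other agents object to it only slightly, but imitate the strong opponent except near a few hidden edges. Finding such an edge takes about $m$ tests. To confirm that a reform has a strong opponent, the procedure must examine a constant fraction of the $h$ agents.

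If a reform has no strong opponent, all $h$ agents must accept a common lottery. We arrange this with a secret random half $T$ of the status quo variants. Each agent has logarithmically many hidden edges, so one of them is very likely to end in $T$. The edges are drawn independently of $T$, and discovering them reveals nothing about the common lottery.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, let $1\le h\le n-1$ and $1\le r\le m/2$ be integers with $a:=4\rho\min\{h,r\}\le1/2$. Then $B=\Omega(hrm\,\lambda^{-2}a^{-2\beta}/\log^2(nm))$.*

Sharing the opposition among $k$ agents multiplies the search by $k$. It also requires their margins to be $k$ times larger, which makes each test cheaper by $k^{2\beta}$. This explains the transition at $\beta=1/2$. Appendix A gives both proofs.

## 4 ALGORITHMS WITH A GUESSED MARGIN

The routines in this section receive a guessed margin $\rho\in(0,1]$, a repetition count $M$, and an error allowance $\delta_0\in(0,1/2)$. A poor choice of $\rho$ or $M$ may prevent an output, but does not affect soundness.

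We first isolate the agents that are hard to learn. A linear number of tests either gives a one-sided approximation to an acceptance set or shows that the agent's margins are small on one side.

**Lemma 4.1.** *Fix $f\in\{g_i,-g_i\}$ and $\eta\in(0,1]$. A routine using $O(m\log(2/\eta))$ sign tests returns either a vector $\mathbf c$ or the word* FLAT*. If all labels are valid, the following hold for every lottery $\mathbf x$.*

*(a) If $\mathbf c$ is returned and $f=g_i$, then $\langle\mathbf c,\mathbf x\rangle\ge0$ implies acceptance. If $\mathbf c$ is returned and $f=-g_i$, then $\langle\mathbf c,\mathbf x\rangle>0$ implies rejection.*

*(b) Suppose $\gamma_M\le\eta/2000$. If $\mathbf c$ is returned, then $f(\mathbf x)\ge\eta$ implies $\langle\mathbf c,\mathbf x\rangle>0$. If* FLAT *is returned, then $f\ge-\eta$ on $\Delta$.*

**Finding agreement.** With $f=g_i$, a flat agent has only small objections. We compute a short sequence of lotteries, each of which compensates four times over for the objections to its predecessor. A mixture with geometrically decreasing weights is then acceptable.

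**Theorem 4.2.** *There is a routine* FIND *using $O(nmM\log^2(nm/(\rho\delta_0)))$ queries that returns a lottery or nothing. On every instance, it returns a rejected lottery with probability at most $\delta_0$. If $\nu\ge\rho$ and $M$ exceeds a bound of order $\widetilde O_\beta(\lambda^{-2}\rho^{-2\beta})$, it returns a unanimously acceptable lottery with probability at least $1-\delta_0$.*

For known $\lambda,\beta$, answering NULL when FIND returns nothing solves $\rho$-robust consensus with $\widetilde O_\beta(nm\lambda^{-2}\rho^{-2\beta})$ queries.

**Certifying disagreement.** With $f=-g_i$, a flat agent gains little from any alternative. Confirming its objection to alternative $j$ requires testing $j$ against all $m$ alternatives. Doing so accurately for every pair $(i,j)$ would take $nm^2$ tests. We instead sample pairs, begin with coarse tests, and refine only the checks that pass. The cost of refinement is charged to weight updates, whose expected number is $\widetilde O(n+m)$.

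**Theorem 4.3.** *For $M\ge\kappa$, there is a routine* REFUTE *using $O(m(n+m)M\log^2(nm/(\rho\delta_0)))$ queries that returns* NULL *or nothing. If $\nu\ge0$, it returns* NULL *with probability at most $\delta_0$. If $\nu\le-\rho$ and $M$ exceeds a bound of order $\widetilde O_\beta(\kappa^{\max\{1-2\beta,0\}}\lambda^{-2}\rho^{-2\beta})$, it returns* NULL *with probability at least $1-\delta_0$.*

Appendix B gives the routines and their proofs.

## 5 EXACT DECISIONS WITH UNKNOWN NOISE AND MARGIN

Running both routines with growing budgets removes the need for a correct guess. Appendix C gives the schedule.

**Theorem 5.1.** *For every $\delta\in(0,1/2)$, there is a $\delta$-sound procedure, given only $n,m,\delta$, that stops almost surely whenever $\nu\ne0$. Its expected query count is $\widetilde O_\beta(nm\lambda^{-2}\nu^{-2\beta})$ if $\nu>0$ and $\widetilde O_\beta(\Gamma(|\nu|))$ if $\nu<0$.*

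By Theorem 3.1, the second bound is optimal in the worst case, up to polylogarithmic factors, for all $n,m\ge2$, all $\beta>0$, and margins of order $\rho\le1/8$.

**The value of a promise.** Take two agents and known $\lambda,\beta,\rho$. If $|\nu|\ge\rho$ is promised, FIND decides the instance with $\widetilde O_\beta(m\lambda^{-2}\rho^{-2\beta})$ queries. A $1/4$-sound procedure needs $\Omega_\beta(m^2\lambda^{-2}\rho^{-2\beta}/\log^2(2m))$ expected queries on some instances that satisfy this very promise. The additional queries are needed to rule out instances that violate it.

## 6 CONCLUSION

Under near-threshold noise, a decisive answer can come from an almost indifferent agent. Finding a lottery can tolerate this ambiguity at a cost linear in the number of alternatives. Proving that no lottery exists cannot, and its optimal cost changes form at $\beta=1/2$.

Our bounds do not match in their logarithmic factors, including the dependence on $\delta$. We also do not claim that the factor $nm$ is optimal on feasible instances. Finally, the response means in our lower bound are not monotone functions of the margin, so the lower bound does not apply under a monotonicity assumption.

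## A PROOFS FOR SECTION 3

Notation introduced within a proof is local to that proof.

### A.1 Proof of Lemma 3.2

Put $b=\lambda a^\beta$. Halt the procedure without output if it attempts more than $B$ queries; this preserves (i) and (ii). We may assume $Bb^2\le nm^2$, since otherwise the lemma holds. Set
$$s=\lceil\log_2(10^6nm^2)\rceil,\qquad \theta=\min\{1/(4m),\,2^{-1-s/(2\beta)}\}.$$
Then $(2\theta)^{2\beta}\le2^{-s}$ and $Bb^22^{-s}\le10^{-6}$.

Partition $[m]$ into a set $D$ of size $r$ and a set $K$ of size at least $m/2$. All thresholds are $1/2$, so any pure margins in $[-1/2,1/2]$ are realizable. The *natural mean* at margin $g$ is $1/2+\lambda\operatorname{sgn}(g)|g|^\beta$. In every experiment, agents $i>h$ have margin $4\rho(\mathbf x(D)-1/2)$ and use natural means. The rest of the construction concerns agents $i\le h$.

We use the chain rule for KL divergence, Pinsker's inequality, and the bound
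$$\mathrm{KL}(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Bernoulli}(q))\le6(p-q)^2\quad\text{for }q\in[1/4,3/4].$$
The laws compared include the hidden random choices and the query history.

**Ideal experiments.** Say that $\mathbf x$ *targets* $d\in D$ if $\mathbf x(D)>2\theta$ and $\mathbf x(D\setminus\{d\})\le\theta$. A lottery targets at most one $d$.

Let $\mathrm{top}(\mathbf x)$ index the $s$ largest coordinates of $\mathbf x$ within $K$, with a fixed rule for ties. Draw independent uniform $s$-subsets $R_{id}\subseteq K$ for $i\in[h]$ and $d\in D$. Independently draw a uniform subset $T\subseteq K$. If $|K|\le s$, instead let $\mathrm{top}(\mathbf x)$, every $R_{id}$, and $T$ all equal $K$.

For each $d$, draw an independent uniform *opponent* $I_d\in[h]$, and overwrite $R_{I_dd}$ with the empty set. A query $(i,\mathbf x)$ is *quiet* if either

- $\mathbf x(D)\le2\theta$; or
- $\mathbf x$ targets some $d$ and $\mathrm{top}(\mathbf x)\cap R_{id}\ne\varnothing$.

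Otherwise it is *loud*. In the experiment $P_0$, quiet queries have mean $1/2$ and loud queries have mean $1/2-b$. For $d\in D$, the experiment $P_d$ is the same, except that no set is overwritten for this $d$. These ideal responses need not be admissible. We show that they are close to admissible ones.

**$P_0$ is close to a mixture of infeasible instances.** Let $D_i=\{d:I_d=i\}$ and define
$$g_i(\mathbf x)=-a\,\mathbf x(D_i)-a\theta\,\mathbf x(D\setminus D_i).$$
If $\mathbf x(D)\le1/4$, agent $n$ has margin at most $-\rho$. Otherwise, since at most $\min\{h,r\}$ sets $D_i$ are nonempty, some agent has margin at most $-a/(4\min\{h,r\})=-\rho$. A lottery supported on $K$ has common margin $-2\rho$. Thus $-2\rho\le\nu\le-\rho$.

Use mean $1/2-b$ at loud queries and natural means at quiet ones. This is admissible because loud queries have $-a\le g_i(\mathbf x)<0$.

A quiet query has $|g_i(\mathbf x)|\le2a\theta$. Indeed, either $\mathbf x(D)\le2\theta$, or it targets some $d\notin D_i$ and hence has $\mathbf x(D_i)\le\theta$. The divergence from $P_0$ to this mixture is therefore at most $6Bb^2(2\theta)^{2\beta}\le6\cdot10^{-6}$. By (ii) and Pinsker's inequality,
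$$P_0(\text{NULL})\ge0.49.\tag{2}$$

**$P_d$ is close to a mixture of feasible instances.** Using the sets of experiment $P_d$, define
$$g_i(\mathbf x)=a\theta^2\Big[\mathbf x(R_{id}\cap T)-\theta^{-1}\mathbf x\big([m]\setminus(T\cup\{d\})\big)-\theta x_d\Big].$$
These margins have magnitude at most $a\theta$.

Except with probability $n2^{-s}\le10^{-6}$, every $R_{id}$ meets $T$. In that case, put mass $3/4$ on $d$ and spread mass $1/4$ uniformly over $T$. Every bracket is then at least $1/(4m)-3\theta/4>0$, and agents $i>h$ have margin $\rho$. Thus $\nu>0$.

Call a loud query *exceptional* if it targets $d$ and $\mathrm{top}(\mathbf x)\subseteq T$. Every other loud query is rejected:

- If it does not target $d$, then $\mathbf x(D\setminus\{d\})>\theta$, so the bracket is negative.
- If it targets $d$, then $x_d>\theta$. Moreover, $\mathrm{top}(\mathbf x)$ avoids $R_{id}$ and contains some $j\notin T$. Hence $\mathbf x(R_{id})\le mx_j\le x_j/\theta$, and the bracket is again negative.

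Using mean $1/2-b$ at these queries and natural means elsewhere is therefore admissible. The means differ from those of $P_d$ by at most $b\theta^\beta$ at quiet queries and at most $2b$ at exceptional ones.

Under $P_d$, the history is independent of $T$, so each query is exceptional with probability at most $2^{-s}$. When $|K|\le s$, no query is exceptional, because all queries targeting $d$ are quiet. The divergence from $P_d$ to this mixture is thus at most $30Bb^22^{-s}\le3\cdot10^{-5}$. By (i),
$$P_d(\text{NULL})\le0.26.\tag{3}$$

**Distinguishing the ideal experiments.** Choose $d$ whose expected number of targeting queries under $P_0$ is at most $B/r$. Modify the procedure to halt without output if it attempts more than $20B/r$ queries targeting $d$. By (2) and Markov's inequality, now $P_0(\text{NULL})\ge0.44$, and (3) still holds.

Let $J=400B/(hr)$. Let $F_i$ be the event that the modified procedure returns NULL or sends agent $i$ more than $J$ queries targeting $d$. On any execution, at most $h/20$ agents receive that many. Writing $P_0^i$ for $P_0$ conditioned on $I_d=i$, we obtain
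$$\frac1h\sum_{i=1}^hP_0^i(F_i)\ge0.44,\qquad \frac1h\sum_{i=1}^hP_d(F_i)\le0.31.$$
Fix an $i$ for which the two probabilities differ by at least $0.13$.

Truncate the history just before the answer to agent $i$'s $(\lfloor J\rfloor+1)$st query targeting $d$. This truncated history determines $F_i$. Record the sets as originally drawn, together with the opponents of all alternatives other than $d$. These have the same law in $P_0^i$ and $P_d$.

The two experiments differ only at queries to $i$ that target $d$ and whose top set meets the originally drawn $R_{id}$. Under $P_0^i$, that set is overwritten and is independent of the history. Each query therefore meets it with probability at most $s^2/|K|$; this bound is trivial when $|K|\le s$. The chain rule and Pinsker's inequality give
$$2(0.13)^2\le6b^2\cdot\frac{400B}{hr}\cdot\frac{s^2}{|K|}.$$
Since $|K|\ge m/2$ and $s=O(\log(nm))$, the lemma follows. □

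### A.2 Proof of Theorem 3.1

Take $k=1$ if $\beta\ge1/2$. Otherwise take $k=\min\{n-1,\lfloor m/2\rfloor,\lfloor1/(8\rho)\rfloor\}$, which is at least $\kappa/16$. Apply Lemma 3.2 with $(h,r)=(k,\lfloor m/2\rfloor)$ and with $(h,r)=(n-1,k)$. Both choices have $a=4\rho k\le1/2$. Hence
$$B=\Omega\!\left(\frac{m\max\{\lfloor m/2\rfloor,n-1\}\,k^{1-2\beta}}{\lambda^2(4\rho)^{2\beta}\log^2(nm)}\right),$$
as required. Once its hidden sets are fixed, every oracle in the proof has independent replies whose means depend only on the query. □

## B PROOFS FOR SECTION 4

The number of sign tests in FIND or REFUTE has a bound $Z$ that is polynomial in $n,m,1/\rho,1/\delta_0$ and independent of $M$. Set $\zeta=\delta_0/(2Z)$. For the analysis, replace any invalid label by the true label, which is valid. This changes the execution with probability at most $\delta_0/2$. We may therefore assume that all labels are valid, and allow a further error of $\delta_0/2$.

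### B.1 Proof of Lemma 4.1

Put $\gamma=\eta/2000$. If $f=-g_i$, exchange the labels $+$ and $-$. Call a linear function $\phi(\mathbf x)=\sum_j\phi_jx_j$, with $\phi_j\in[-1,1]$, *consistent* if at every tested lottery
$$+\Rightarrow\phi\ge0,\qquad -\Rightarrow\phi\le0,\qquad \text{not }+\Rightarrow\phi\le\gamma,\qquad \text{not }-\Rightarrow\phi\ge-\gamma.$$
The consistent functions form a convex set, which contains $f$ when $\gamma_M\le\gamma$.

Suppose $\mathbf y$ has label $\sigma\in\{+,-\}$, and $\mathbf z$ is a mixture of lotteries whose tests did not give $\sigma$. To *search from $\mathbf y$ toward $\mathbf z$*, bisect their segment $\lceil\log_2(2/\gamma)\rceil$ times. A midpoint labelled $\sigma$ replaces the endpoint on the side of $\mathbf y$, and any other midpoint replaces the opposite endpoint. Return the final endpoint labelled $\sigma$. It has positive weight on $\mathbf y$, and every consistent $\phi$ satisfies $0\le\sigma\phi\le2\gamma$ there.

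**The routine.**

1. Test every pure lottery. Let the classes $K$ and $D$ consist of the alternatives labelled $+$ and $-$, respectively.
2. Choose an incumbent $j\in K$. While the class opposite to the incumbent has an undiscarded member $j'$, test $(2\mathbf e_j+\mathbf e_{j'})/3$. If it receives the label of $j$, discard $j'$. Otherwise discard $j$ and make $j'$ the incumbent.
3. Search from the final incumbent toward every member of the opposite class, including discarded ones. Select the member with the smallest weight in its search result. Name this member and the incumbent so that $k_0\in K$ and $d_0\in D$.
4. For $k\in K$, search from $\mathbf e_k$ toward $\mathbf e_{d_0}$, obtaining a multiple of $\mathbf e_k+r_k\mathbf e_{d_0}$. For $j\notin K$, search from $\mathbf e_{k_0}$ toward $\mathbf e_j$, obtaining a multiple of $\mathbf e_j+q_j\mathbf e_{k_0}$. Search from $\mathbf e_{d_0}$ toward $\mathbf e_{k_0}$, obtaining a multiple of $\mathbf e_{k_0}+r\mathbf e_{d_0}$.
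5. Set $c_k=r_k$ for $k\in K$ and $c_j=-q_jr$ for $j\notin K$. If a class is empty, skip Steps 2–4. In that case, or if a ratio is infinite, set $\mathbf c=(-1,\dots,-1)$.
6. Return FLAT if no consistent function has a coefficient below $-\eta$. Otherwise return $\mathbf c$.

The routine makes $O(m)$ tests and $O(m)$ searches, which gives the stated count.

**Part (a).** The fallback vector satisfies (a) vacuously. Otherwise, write $f_j=f(\mathbf e_j)$ and $v=-f_{d_0}\ge0$. The labels in Step 4 give
$$f_k\ge r_kv,\qquad f_j\ge-q_jf_{k_0},\qquad f_{k_0}\le rv.$$
Thus $f_j\ge vc_j$ for every $j$. For any nonnegative vector $\mathbf x$, it follows that $\langle\mathbf c,\mathbf x\rangle\ge0$ implies $f(\mathbf x)\ge0$.

If $f=-g_i$, then $f_k>0$ for all $k\in K$. When $\langle\mathbf c,\mathbf x\rangle>0$, some $k\in K$ has $x_k>0$. Applying the preceding implication to $\mathbf x-\epsilon\mathbf e_k$, for small $\epsilon>0$, gives $f(\mathbf x)>0$.

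**A claim about consistent functions.** *Let $\phi$ be consistent, with $\mu:=\min\{\max_j\phi_j,-\min_j\phi_j\}\ge\eta/4$. Then $\phi(\mathbf x)\ge\eta/2$ implies $\langle\mathbf c,\mathbf x\rangle>0$.*

Call $|\phi_j|$ the size of $j$. Since $\mu\ge500\gamma$, each class contains an alternative of size at least $\mu$.

In Step 2, a discarded challenger has at most twice the incumbent's size. A successful challenger has at least twice that size, minus $3\gamma$. Hence the maximum of $3\gamma$ and the incumbent's size never decreases. If the final incumbent has size $v$, every discarded alternative has size at most $2\max\{v,3\gamma\}$. One whole class is discarded, so $v\ge\mu/2$.

In Step 3, an alternative of size $v'$ receives weight between $(v-2\gamma)/(v+v')$ and $v/(v+v')$. The selected one therefore satisfies $(v-2\gamma)/(v+v')\le v/(v+\mu)$. This gives $v'\ge\mu-2\gamma(1+\mu/v)\ge\mu/2$.

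Thus $v_+:=\phi_{k_0}$ and $v_-:=-\phi_{d_0}$ are both at least $\mu/2>2\gamma$. In particular, the ratios in Step 4 are finite, and
$$0\le\phi_k-r_kv_-\le2\gamma(1+r_k),\qquad \phi_j+q_jv_+\le2\gamma(1+q_j),\qquad rv_--v_+\le2\gamma(1+r).$$
Put $\xi=4\gamma/\mu\le1/125$, so that $2\gamma\le\xi v_\pm$. The first relation gives $v_-c_k\ge(1-\xi)\phi_k-2\gamma$. The other two give
$$q_jrv_-\le(2\gamma-\phi_j)\frac{1+\xi}{(1-\xi)^2}\le(2\gamma-\phi_j)(1+4\xi).$$
Consequently, $v_-c_j\ge\phi_j-4\xi|\phi_j|-3\gamma$ for every $j\in[m]$.

If $\phi(\mathbf x)\ge0$, the negative terms of $\sum_j\phi_jx_j$ have total magnitude at most both $-\min_j\phi_j$ and $\max_j\phi_j$. Hence $\sum_j|\phi_j|x_j\le\phi(\mathbf x)+2\mu$. For $\phi(\mathbf x)\ge\eta/2=1000\gamma$, we conclude that
$$v_-\langle\mathbf c,\mathbf x\rangle\ge(1-4\xi)\phi(\mathbf x)-35\gamma>0.$$
This proves the claim.

**Part (b).** Now $f$ is consistent, so the statement about FLAT is immediate. Suppose $\mathbf c$ is returned and $f(\mathbf x)\ge\eta$. Some consistent $\psi$ has smallest coefficient $\psi_d<-\eta$. Then $d\in D$, and so $f_d\le0$.

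Put $t=\eta/(4|\psi_d|)<1/4$ and $\phi=(1-t)f+t\psi$. This function is consistent, with $\phi_d\le-\eta/4$ and $\phi(\mathbf x)\ge3\eta/4-\eta/4=\eta/2$. The claim gives $\langle\mathbf c,\mathbf x\rangle>0$. □

### B.2 Proof of Theorem 4.2

Set $\eta=\rho/10$, $\gamma=\eta/2000$, $\theta_0=\rho/2$, and $T=\lceil\log_2(16nm/(\rho\delta_0))\rceil$.

**The routine.** Apply Lemma 4.1 to every $g_i$, writing $\mathbf c_i$ for any returned vector. Let $K_i$ be the alternatives labelled $+$ in its first step, and let $D_i=[m]\setminus K_i$. Then draw independent uniform $U_1,\dots,U_m\in[0,1]$ and normalize them to a lottery $\mathbf x^0$.

For $t=1,\dots,T$, choose a lottery $\mathbf x^t$ satisfying the following linear constraints. Return nothing if they are infeasible.

- For each nonflat agent, require $\langle\mathbf c_i,(1-\theta_0)\mathbf x^t+\theta_0\mathbf x^0\rangle\ge0$.
- For each flat agent with $\mathbf x^{t-1}(D_i)>0$, let $\mathbf z_i$ be $\mathbf x^{t-1}$ conditioned on $D_i$. For every $k\in K_i$, search from $\mathbf e_k$ toward $\mathbf z_i$, obtaining a multiple of $\mathbf e_k+r_{ik}\mathbf z_i$. Require $\sum_{k\in K_i}r_{ik}x^t_k\ge4$.

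Return $\bar{\mathbf x}=\sum_{t=0}^T\theta_t\mathbf x^t$, where $\theta_t=(1-\theta_0)2^{-t}$ for $1\le t<T$ and $\theta_T=(1-\theta_0)2^{1-T}$. These weights sum to one and satisfy $\theta_{t+1}\ge\theta_t/2$. The routine uses $O(nmT\log(2/\rho))$ tests.

**Soundness.** Averaging the constraints of a nonflat agent gives $\langle\mathbf c_i,\bar{\mathbf x}\rangle\ge0$, so that agent accepts.

For a flat agent, write $g_i(\mathbf x^t)=A_t-B_t$, where $A_t=\sum_{k\in K_i}g_{ik}x_k^t\ge0$. If $B_{t-1}>0$, then $-g_i(\mathbf z_i)\ge B_{t-1}$ in round $t$. The search results are accepted, so $g_{ik}\ge r_{ik}B_{t-1}$. Therefore $A_t\ge4\max\{B_{t-1},0\}$.

Let $G=\max_{d\in D_i}|g_{id}|$, with $G=0$ if $D_i$ is empty. Then
$$g_i(\bar{\mathbf x})\ge\sum_{t<T}\theta_t\big(2\max\{B_t,0\}-B_t\big)-\theta_TB_T\ge\theta_0|B_0|-2^{1-T}G.$$
Conditioning on all $U_d$ except one attaining $G$ shows that $|\sum_{d\in D_i}g_{id}U_d|\ge G\delta_0/(4n)$, except with probability $\delta_0/(2n)$. In that case $|B_0|\ge G\delta_0/(4nm)$, and the choice of $T$ gives $g_i(\bar{\mathbf x})\ge0$. A union bound over agents proves soundness.

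**An output exists when $\nu\ge\rho$.** Suppose $\gamma_M\le\gamma$, which holds above a bound on $M$ of the stated order. Let $\mathbf x^*$ have common margin at least $\rho$. We show that it satisfies the constraints in every round.

The lottery $(1-\theta_0)\mathbf x^*+\theta_0\mathbf x^0$ has common margin at least $\rho/2\ge\eta$. Lemma 4.1(b) therefore handles nonflat agents.

For a flat agent, $g_i(\mathbf z_i)\ge-\eta$ and $g_{ik}+r_{ik}g_i(\mathbf z_i)\le2\gamma(1+r_{ik})$. Also $g_{id}\le\gamma$ on $D_i$. Hence
$$\rho\le g_i(\mathbf x^*)\le2\gamma+(\eta+2\gamma)\sum_{k\in K_i}r_{ik}x_k^*,$$
which forces the last sum to be at least $4$. □

### B.3 Proof of Theorem 4.3

Set $\ell=\lceil\log_2(4nm/\rho)\rceil$ and $\eta=\rho/(10^5\ell^2)$. Let $W$ be the least power of two that is at least $1/\eta$. Let $L_0$ be the greatest power of two that is at most $\kappa$. The *levels* are $1,2,4,\dots,L_0$, and there are at most $\ell$ of them.

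Call the run *accurate* if $\gamma_{\lceil M/L\rceil}\le L\eta/2000$ at every level $L$. This holds whenever
$$M\ge2\ln(2/\zeta)\,\lambda^{-2}(2000/\eta)^{2\beta}\kappa^{\max\{1-2\beta,0\}}.$$
The right-hand side is at least $\kappa$ and has the order stated in the theorem.

Apply Lemma 4.1 to every $-g_i$, and put
$$X=\{\mathbf x\in\Delta:\langle\mathbf c_i,\mathbf x\rangle\le0\text{ for all nonflat }i\}.$$
This set contains every unanimously acceptable lottery. If it is empty, return NULL. Assume from now on that it is nonempty, and write $a_{ij}=\max\{-g_{ij},0\}$.

**Probing one objection.** The *check* $(i,j,w,L)$ tests, for agent $i$, the $m$ lotteries
$$(1-L/w)\mathbf e_k+(L/w)\mathbf e_j,\qquad k\in[m].$$
Each test uses $\lceil M/L\rceil$ replies, so the check costs at most $2mM/L$ queries. It passes if all labels are $-$. Results of checks at level $L_0$ are stored and reused.

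A *probe* of $(i,j)$ proceeds as follows.

1. Choose $w\in\{2,4,\dots,W\}$ with probability $w/(2W)$, and fail with the remaining probability. Set $L=\min\{L_0,w/2\}$.
2. Run the check $(i,j,w,L)$. If it does not pass, fail.
3. With probability $1/L$, succeed. Otherwise halve $L$ and return to Step 2.

Let $z_{ij}$ be the probability of success, conditional on the past and on the choice to probe $(i,j)$. It may change over time.

**Lemma B.1.** *After every history, the following hold.*

*(a) If agent $i$ accepts $\mathbf x$, then $\sum_jz_{ij}x_j\le2\ell\eta$.*

*(b) If the run is accurate and $i$ is flat, then $z_{ij}\ge(a_{ij}-4\eta)/8$.*

*Proof.* For (a), let $P=\max_kg_{ik}\ge0$. Acceptance gives $\sum_ja_{ij}x_j\le P$. Since $L/w\le1/2$, a passed check implies $wP<2La_{ij}$.

If $P=0$, success requires $a_{ij}>0$ and hence $x_j=0$. The sum in (a) is then zero.

If $P>0$, the values $w<2La_{ij}/P$ have total probability at most $2La_{ij}/(PW)$. Success at level $L$ also needs a fresh coin of probability $1/L$. Summing over levels gives $z_{ij}\le2\ell\eta a_{ij}/P$, which proves (a).

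For (b), all pure margins of agent $i$ are at most $\eta$. If $w\le a_{ij}/(2\eta)$, every lottery tested at level $L$ has margin at most $\eta-2\eta L\le-\eta L$. By (1), every check passes, so the probe succeeds. These values of $w$ have total probability at least $(a_{ij}/(2\eta)-2)/(2W)$. Since $\eta W<2$, this proves (b) when $a_{ij}\ge4\eta$. Otherwise (b) is trivial. □

**One trial.** Maintain weights $\pi_j$ on alternatives and $\omega_i$ on agents, all initially $1$. Put $q=1+1/\ell$ and
$$\Phi(\pi)=\min_{\mathbf x\in X}\sum_j\pi_jx_j^q.$$
Repeat the following step at most $S=\lfloor(n+m)/(2\ell\eta)\rfloor$ times.

1. Let $\mathbf x$ attain $\Phi(\pi)$. Set $y_j=x_j^q$ and $p_i=\omega_i/\sum_{i'}\omega_{i'}$.
2. Probe $(i,j)$ with probability $(p_i/\pi_j+y_j)/(n+m)$. These probabilities sum to at most one. With the remaining probability, do nothing.
3. If the probe succeeds, double either $\pi_j$ or $\omega_i$, with probabilities proportional to $p_i/\pi_j$ and $y_j$.
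4. If $\Phi(\pi)\ge16$, stop and *report disagreement*.

The choice in Step 3 is made after the probe. Whatever the oracle does, the conditional probabilities in one step are therefore
$$\Pr(\pi_j\text{ doubles})=\frac{\sum_ip_iz_{ij}}{(n+m)\pi_j},\qquad \Pr(\omega_i\text{ doubles})=\frac{\sum_jz_{ij}y_j}{n+m}.\tag{4}$$

**A feasible instance rarely produces a report.** Fix a unanimously acceptable $\mathbf x^*$. By (4) and Lemma B.1(a), the expected increase of $\langle\pi,\mathbf x^*\rangle$ in one step is at most $2\ell\eta/(n+m)$. Its final expectation is thus at most $2$. Since $\Phi(\pi)\le\langle\pi,\mathbf x^*\rangle$, Markov's inequality bounds the probability of a report by $1/8$.

**The agent weights stay small.** We first show that doubling $\pi_j$ increases $\Phi$ by at least $\pi_jy_j/(2\ell)$. Let $\mathbf x$ be the old minimizer, let $\mathbf x'\in X$, and put $t=x'_j$. First-order optimality and convexity in the other coordinates give
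$$\sum_k\pi_k(x'_k)^q\ge\Phi(\pi)+\pi_j\big[t^q-x_j^q-qx_j^{q-1}(t-x_j)\big].$$
Doubling adds $\pi_jt^q$ to the objective. The resulting bracket is $2t^q-qx_j^{q-1}t+(q-1)x_j^q$. Over $t\ge0$, it is minimized at $t=2^{-\ell}x_j$, where it equals $(1-2^{-\ell})y_j/\ell\ge y_j/(2\ell)$.

Let $G$ be the expected sum, over executed steps, of $\sum_{i,j}p_iz_{ij}y_j/(n+m)$. By (4), the final expectation of $\Phi$ is at least $G/(2\ell)$. One step at most doubles $\Phi$, so its final value is below $32$. Thus $G\le64\ell$.

Doubling $\omega_i$ increases $\ln\sum_{i'}\omega_{i'}$ by at most $p_i$. Using (4) again, at the end of the trial we have
$$\mathbb E\log_2\sum_i\omega_i\le\frac{\ln n+G}{\ln2}\le100\ell.\tag{5}$$
This holds on every instance, whether or not the run is accurate.

**An accurate run with $\nu\le-\rho$ usually produces a report.** Every $\mathbf x\in X$ has margin at most $-\rho$ for some agent. By Lemma 4.1(b), that agent is flat. The minimax theorem therefore gives a distribution $p^*$ on flat agents with
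$$\sum_{i,j}p_i^*a_{ij}x_j\ge\rho\quad\text{for all }\mathbf x\in X.$$
We have $y_j\ge(x_j-2^{-\ell})/2$, because $x_j^{1/\ell}\ge1/2$ whenever $x_j\ge2^{-\ell}$. Lemma B.1(b) then gives
$$\sum_{i,j}p_i^*z_{ij}y_j\ge\frac18\left(\frac{\rho-m2^{-\ell}}2-4\eta\right)\ge\frac\rho{32}.$$
By (4), each step increases $\sum_ip_i^*\log_2\omega_i$ by at least $\rho/(32(n+m))$ in expectation. By (5), the expected number of steps is at most $3200\ell(n+m)/\rho\le S/8$. The trial therefore reports disagreement with probability at least $7/8$.

**The cost of a trial.** There are three kinds of checks.

*Checks at level $L_0$.* Because results are stored, at most $\min\{S,nm\log_2W\}=O(\ell(n+m)\kappa)$ are performed. They cost $O(\ell m(n+m)M)$ queries in total.

*Initial checks below level $L_0$.* Here $L=w/2$. Each of at most $\ell$ values of $w$ contributes at most $(w/(2W))(4mM/w)=2mM/W$ expected queries per step. Over $S$ steps, this is at most $m(n+m)M$.

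*Later checks.* After a pass at level $L$, the probe succeeds immediately with probability $1/L$, and any next check costs at most $4mM/L$. The expected cost of all later checks is therefore at most $4mM$ times the expected number of successes. The number of successes is the final value of $\sum_i\log_2\omega_i+\sum_j\log_2\pi_j$. Equation (4) gives $\mathbb E\pi_j\le1+S$. By (5) and Jensen's inequality, the expected number of successes is at most
$$100\ell n+m\log_2(1+S)=O(\ell(n+m)).$$

A trial thus uses at most $C\ell m(n+m)M$ expected queries, for an absolute constant $C$.

**Amplification.** Abort a trial without a report if it would exceed eight times this bound. The report probability remains at most $1/8$ on feasible instances. It is at least $3/4$ in an accurate run with $\nu\le-\rho$. Both bounds hold conditionally on earlier trials.

Run $O(\log(2/\delta_0))$ trials and return NULL if a majority report disagreement. The Azuma–Hoeffding inequality gives the required error bound. Adding the cost of Lemma 4.1 gives the stated query count. □

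## C PROOF OF THEOREM 5.1

At stage $t=1,2,\dots$, run FIND and REFUTE for every $\rho\in\{2^{-1},\dots,2^{-t^2}\}$, with $\delta_0=\delta8^{-t}/2$. For each run, use the largest permitted $M$ whose query bound is at most $2^t$, and skip the run if there is none. Return the first output. This schedule does not use $\lambda$, $\beta$, or $\nu$.

**Soundness.** The guarantees of both routines hold conditionally on earlier runs. The total error probability is therefore at most $\delta\sum_{t\ge1}t^28^{-t}<\delta$.

**Expected cost.** Suppose $\nu\ne0$, and choose $j\ge1$ with $\rho=2^{-j}\in[|\nu|/2,|\nu|]$. Let $Y=nm\lambda^{-2}\rho^{-2\beta}$ if $\nu>0$, and let $Y=\Gamma(\rho)$ otherwise. By Theorems 4.2 and 4.3, for a suitable constant $C_\beta\ge1$, stage $t$ contains a run with sufficiently large $M$ whenever
$$t^2\ge j\qquad\text{and}\qquad 2^t\ge C_\beta Y\big(t+\log(nm/(\rho\delta))\big)^{C_\beta}.$$
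The second condition implies $t\ge2\beta j$, and hence implies the first once $t\ge1/(2\beta)$. Both conditions therefore hold for all $t\ge t_*$, for some $t_*$ with $2^{t_*}=\widetilde O_\beta(Y)$.

Stage $t$ costs at most $2t^22^t$ queries. For $t\ge t_*$, the probability of continuing beyond it is at most $8^{-t}$. The procedure thus stops almost surely, and its expected cost is at most
$$\sum_{t\le t_*}2t^22^t+\sum_{t>t_*}2t^22^t8^{-(t-1)}=\widetilde O_\beta(Y).$$
Since $\rho$ is within a factor of two of $|\nu|$, this proves both bounds. □
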